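\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\eb}{\overline{e}}
\newcommand{\Lb}{\overline{L}}

\title{The Exact Loss of Significance Rate for Almost Every Orbit\\
of a Smooth Interval Map with Non-Flat Critical Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mantissa length needed by Spandl's validated algorithm for orbits of
interval maps is studied. Its growth rate $\sigma$ was known to lie between
two exponents, provided that the Lyapunov exponent $\lambda$ of the orbit
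exists. These bounds are shown to differ in general, and $\sigma$ is
determined. Suppose that the derivative of the map is H\"older continuous,
that the algorithm uses correspondingly tight Lipschitz bounds, and that the
interval does not contain $0$. If $\lambda$ exists and is finite, then
$\sigma=\max(0,\lambda)/\ln 2$ for every output precision. This fails for
$C^1$ maps. The main result removes the existence assumption: if the critical
points are non-flat, the formula holds for Lebesgue almost every initial
value, with the upper Lyapunov exponent in place of $\lambda$. If they are
quadratic, the mantissa length for $N$ steps is found for every initial value,
up to $2\log_2N+O(1)$ bits.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $f:D\to D$ be a map of a compact interval and let $x_n=f^n(x)$ be the
orbit of a point $x\in D$. Suppose that $x_0,\dots,x_N$ are wanted with a
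guaranteed relative error of at most $10^{-p}$. Since the dynamics may amplify
every rounding error, the mantissa length must be allowed to grow with $N$.
For the logistic map this growth was measured by M\"uller \cite{Mue01} and
Blanck \cite{Bla05}; see also \cite{WL14} for chaotic systems in general.
Spandl \cite{Sp10} formulated an algorithm for general $f$ which carries an
error bound along with each iterate. He considered the least mantissa length
$m_{min}(x,N,p)$ with which it succeeds, and the \emph{loss of significance
rate} $\sigma(x,p)=\limsup_N m_{min}(x,N,p)/N$. His main result concerns
orbits whose Lyapunov exponent $\lambda(x)$ exists, and assumes $0\notin D$.
It says that for every $\varepsilon>0$ and all sufficiently large $p$,
\begin{equation}\label{eq:old}
\frac{\max(0,\lambda(x))}{\ln 2}\leq\sigma(x,p)\leq
\frac{\max(0,\overline{\lambda}(x))}{\ln 2}+\varepsilon .
\end{equation}
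Here $\overline{\lambda}(x)\geq\lambda(x)$ is formed with a truncated
logarithm, and positive parts are written because $\sigma\geq0$. For the proof
of the upper bound he refers to the full version \cite{Sp12}, which treats
$C^2$ maps and passes to the limit $p\to\infty$. His experiments suggested
that $\sigma=\max(0,\lambda)/\ln2$ throughout the logistic family.

The estimate (\ref{eq:old}) leaves two things open. Its two sides can differ,
even for almost every orbit of a logistic map. Moreover, it applies only when
$\lambda(x)$ exists. The ergodic theorem provides this limit almost everywhere
for an invariant measure, but such a measure need not describe an initial
value drawn at random from $D$.

Both points are treated here. Let $f'$ be H\"older continuous, let the local
Lipschitz bounds of the algorithm be tight in the sense of Assumption
\ref{ass:hoelder}, and for the moment let $0\notin D$. Theorem
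\ref{thm:regular} shows that the lower bound in (\ref{eq:old}) is the exact
value, for every $p$ and every orbit with a finite Lyapunov exponent. The main
result, Theorem \ref{thm:main}, assumes in addition that the critical points
are non-flat, as they are for every non-constant analytic map. It states that
for Lebesgue almost every $x$ and every $p$,
\[
\sigma(x,p)=\max\Bigl(0,\ \limsup_{n\to\infty}\frac1n\ld|(f^n)'(x)|\Bigr),
\]
where $\ld=\log_2$. No invariant measure, hyperbolicity or condition on the
critical orbits is required. The relation suggested by Spandl's experiments
follows for every logistic parameter and almost every initial value (Corollary
\ref{cor:logistic}). For quadratic critical points, Theorem \ref{thm:all}
covers the exceptional orbits as well.

The main work is to prove a dynamical fact about maps with non-flat critical
points. Almost every orbit which does not converge to a hyperbolic attracting
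cycle approaches the critical points only subexponentially fast and has a
non-negative \emph{lower} Lyapunov exponent. The closest earlier results known
to me are the following. Przytycki \cite{Pr93} proved non-negativity of the
exponent for invariant measures. Lower bounds for derivatives along individual
orbits of maps with one critical point are due to Nowicki and Sands
\cite{NS98} in the real case and to Levin, Przytycki and Shen \cite{LPS16} in
the complex case. Keller \cite{Ke90} described the \emph{upper} exponent of
Lebesgue typical points of S-unimodal maps. From \cite{Pr93} I take the idea
that a close return combined with contraction produces an attracting cycle.
Setting aside a bounded number of close approaches to the critical set goes
back to \cite{DPU96}. The step which handles several critical points here is
Proposition \ref{prop:key}, which compares a one-parameter family of backward
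error recursions along a single orbit.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Critical Points, Truncation and Dynamic Behavior}\label{sec:logistic}

This section uses the logistic maps $f_\mu(y)=\mu y(1-y)$ on $[0,1]$,
$\mu\in(0,4]$, to show that the gap in (\ref{eq:old}) is real. Throughout the
paper, ``almost every'' refers to Lebesgue measure, and $|F|$ is the measure
of a set $F$.

\begin{definition}
For a $C^1$ map $f:D\to D$ and $x\in D$, put $a_n:=|f'(x_n)|$ and
$S_n:=\sum_{j<n}\ln a_j=\ln|(f^n)'(x)|$, with $\ln0=-\infty$. The \emph{upper
Lyapunov exponent} is $\lambda^*(x):=\limsup_n S_n/n$. It is denoted by
$\lambda(x)$ if the limit exists. The truncated exponent of \cite{Sp10} is
\[
\overline{\lambda}(x):=\lim_{\beta\searrow0}\ \limsup_{n\to\infty}
\frac1n\sum_{j<n}\ln\max(\beta,a_j).
\]
\end{definition}

Truncation ignores the contraction at a close approach to a critical point,
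but still counts the expansion which follows. Rare approaches can therefore
separate $\overline{\lambda}$ from $\lambda$.

\begin{proposition}\label{prop:gap}
Let $f=f_4$, $\vartheta=\sum_{j\geq1}2^{-j^2}$ and $x=\sin^2(\pi\vartheta/2)$.
Then $\lambda(x)=\ln2$ and $\overline{\lambda}(x)=\ln4$.
\end{proposition}
\begin{proof}
The double angle formulas give $x_n=\sin^2(2^{n-1}\pi\vartheta)$,
$a_n=4|\cos(2^n\pi\vartheta)|$ and
$e^{S_n}=2^n|\sin(2^n\pi\vartheta)|/\sin(\pi\vartheta)$. For
$(j-1)^2\leq n<j^2$, the fractional part of $2^n\vartheta$ is
\[
2^{n-j^2}(1+\xi_j),\qquad
\xi_j:=\sum_{i>j}2^{j^2-i^2}\in(2^{-2j-1},2^{-2j}).
\]
It lies in $[2^{1-2j},5/8]$. Hence $S_n=n\ln2+O(\sqrt n)$.

If $n=j^2-i$ with $2\leq i\leq2j-1$, then $a_n\geq4\cos(\frac54\pi2^{-i})>2$.
The product $\prod_{i\geq2}\cos(\frac54\pi2^{-i})$ is positive. So, uniformly
in $0\leq N'\leq N$,
\begin{equation}\label{eq:nonsquare}
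\prod_{\substack{N'\leq n<N\\ n+1\text{ not a square}}}a_n
\geq4^{N-N'}e^{-O(\sqrt N)}.
\end{equation}
Each of the $O(\sqrt N)$ other indices contributes at least $\ln\beta$ to the
truncated sum. As $a_n\leq4$ for all $n$, this gives
$\overline{\lambda}(x)=\ln4$.
\end{proof}

The gap can also occur for almost all initial values. Two published results
are needed to see this.
\begin{itemize}
\item[(K)] For every $\mu$, either $\lambda^*(x)\leq0$ for almost every $x$,
or $f_\mu$ has an absolutely continuous invariant probability measure and
$\lambda(x)$ exists for almost every $x$ (Keller \cite{Ke90}; see also
\cite{MS93}, Section V.3).
\item[(HK)] There are parameters $\mu>3$ such that, for almost every $x$, the
measures $\frac1n\sum_{j<n}\delta_{x_j}$ converge weakly to the point mass at
the repelling fixed point $1-1/\mu$ (Hofbauer and Keller \cite{HK90}).
\end{itemize}
Take a parameter from (HK). The function $\ln\max(\beta,|f_\mu'|)$ is
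continuous, so $\overline{\lambda}(x)=\ln(\mu-2)>0$ almost everywhere. By the
ergodic theorem there is no absolutely continuous invariant probability
measure, so $\lambda^*(x)\leq0$ almost everywhere by (K). Thus (\ref{eq:old})
does not decide whether a typical orbit needs a linearly growing mantissa.
Corollary \ref{cor:logistic} will show that it does not. The three theorems
below use neither (K) nor (HK).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The General Algorithm and its Exact Complexity}

From now on $D$ is a compact interval of positive length and $f:D\to D$ is
$C^1$. Write $M:=\max_{y\in D}|y|$ and $B(y,r):=[y-r,y+r]\cap D$.

\subsection{The Algorithm and its Error Bounds}

The algorithm of \cite{Sp10} performs one \emph{run} for each mantissa length
$m=m_0,m_0+1,\dots$ until a run is accepted. Let $K\geq1$ be the constant of
the rounding convention and let $K2^{-m_0}\leq1/3$. Put
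$u:=K2^{-m}/(1-K2^{-m})$, so that $2^{-m}\leq u\leq\min(1/2,2K2^{-m})$. A run
computes values $\hat{x}_n\in D$ with
\[
|\hat{x}_0-x|\leq u|\hat{x}_0|,\qquad
|\hat{x}_{n+1}-f(\hat{x}_n)|\leq u|\hat{x}_{n+1}|,
\]
together with the error bounds
\begin{equation}\label{eq:rec}
\eb_0=u|\hat{x}_0|,\qquad \eb_{n+1}=\Lb_n\eb_n+u|\hat{x}_{n+1}|.
\end{equation}
Here $\Lb_n$ is an upper bound for
$L_n:=\max\{|f'(y)|:y\in B(\hat{x}_n,\eb_n)\}$. As in \cite{Sp10}, the
recursion (\ref{eq:rec}) is taken to be evaluated exactly. Induction and the
mean value theorem give $|\hat{x}_n-x_n|\leq\eb_n$, and hence $\Lb_n\geq a_n$.
The run is \emph{accepted} if
\begin{equation}\label{eq:accept}
\eb_n\leq2^{-P}|\hat{x}_n|\quad\text{for }n=0,\dots,N,
\qquad\text{where }P:=\ld(1+10^p)>0.
\end{equation}
This is the test used in \cite{Sp10}. It guarantees a relative error of at
most $10^{-p}$.

\begin{definition}
For $x\in D$, $N\geq1$ and $p\in\IZ$, let $m_{min}(x,N,p)$ be the least
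$m\geq m_0$ whose run is accepted, and let
$\sigma(x,p):=\limsup_{N\to\infty}m_{min}(x,N,p)/N$.
\end{definition}

In \cite{Sp10} the initial value is a floating point number. A run uses only a
rounding of $x$, so any real $x\in D$ is admitted here.

\begin{assumption}\label{ass:hoelder}
There are $\alpha\in(0,1]$ and $A>0$ such that
$|f'(y)-f'(z)|\leq A|y-z|^\alpha$ on $D$, and such that
$\Lb_n\leq L_n+A\eb_n^{\,\alpha}$ in every run.
\end{assumption}

The second condition is met by $\Lb_n=|f'(\hat{x}_n)|+A\eb_n^{\,\alpha}$. Some
condition of this kind is also needed for the upper bound in (\ref{eq:old}),
since otherwise $\Lb_n$ could be any large constant. Every point of
$B(\hat{x}_n,\eb_n)$ is within $2\eb_n$ of $x_n$, so the assumption yields
\begin{equation}\label{eq:upperrec}
\eb_0\leq\nu,\qquad
\eb_{n+1}\leq a_n\eb_n+3A\eb_n^{\,1+\alpha}+\nu,\qquad\text{where }\nu:=uM.
\end{equation}

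The linear part of this recursion is described by $\gamma_0:=1$ and
$\gamma_{n+1}:=a_n\gamma_n+1$. Define the following quantities in
$[1,\infty]$:
\[
\Gamma_N:=\max_{n\leq N}\gamma_n,\qquad
\Lambda_N:=1+\sum_{n<N}\frac1{a_n},\qquad
Z_N:=\max_{n\leq N}\frac{M}{|x_n|}.
\]

\begin{proposition}\label{prop:finite}
Under Assumption \ref{ass:hoelder} there is a constant $C$, independent of
$x$, $N$ and $p$, such that whenever $Z_N<\infty$,
\[
-\ld Z_N-1\ \leq\ m_{min}(x,N,p)-P-\ld\Gamma_N\ \leq\
\ld Z_N+\frac1\alpha\ld\min(\Gamma_N,\Lambda_N)+C.
\]
\end{proposition}
\begin{proof}
In an accepted run $\eb_n\leq|\hat{x}_n|$, so
$|\hat{x}_n|\geq|x_n|/2\geq M/(2Z_N)$ for $n\leq N$. From (\ref{eq:rec}) and
$\Lb_n\geq a_n$ it follows that $\eb_n\geq2^{-m}M\gamma_n/(2Z_N)$. Since also
$\eb_n\leq2^{-P}M$, the lower bound follows.

For the upper bound put $E:=2\nu\Gamma_N\leq4KM2^{-m}\Gamma_N$ and suppose
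that
\begin{equation}\label{eq:suff}
6AE^\alpha\min(\Gamma_N,\Lambda_N)\leq1,\qquad E\leq2^{-P}M/(2Z_N).
\end{equation}
It is shown by induction that $\eb_n\leq2\nu\gamma_n\leq E$ for $n\leq N$. If
$\Gamma_N\leq\Lambda_N$, then $3AE^{1+\alpha}\leq\nu$, and (\ref{eq:upperrec})
gives $\eb_{n+1}\leq a_n\eb_n+2\nu$. This is the induction step. If
$\Lambda_N<\Gamma_N$, then (\ref{eq:upperrec}) gives
$\eb_{j+1}\leq(1+3AE^\alpha/a_j)a_j\eb_j+\nu$ for all $j\leq n$. Therefore
\[
\eb_{n+1}\leq\nu\gamma_{n+1}\prod_{j\leq n}\Bigl(1+\frac{3AE^\alpha}{a_j}\Bigr)
\leq\nu\gamma_{n+1}\exp(3AE^\alpha\Lambda_N)\leq2\nu\gamma_{n+1}.
\]
Now $|\hat{x}_n|\geq|x_n|-E\geq M/(2Z_N)$, and the run is accepted by the
second inequality in (\ref{eq:suff}). Solving (\ref{eq:suff}) for $m$ gives
the assertion.
\end{proof}

Call a sequence $(y_n)_n$ \emph{tempered} if all $y_n$ are positive and
$\ln y_n=o(n)$. If $0\notin D$, then $(|x_n|)_n$ is always tempered.

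\begin{corollary}\label{cor:segments}
Let Assumption \ref{ass:hoelder} hold, and let $(a_n)_n$ and $(|x_n|)_n$ be
tempered. Then, uniformly in $p$,
\[
m_{min}(x,N,p)=P+\frac1{\ln2}\max_{0\leq j\leq n\leq N}(S_n-S_j)+o(N).
\]
\end{corollary}
\begin{proof}
Both $\ln\Lambda_N$ and $\ln Z_N$ are $o(N)$. Since
$\gamma_n=\sum_{j=0}^ne^{S_n-S_j}$, the maximum differs from $\ln\Gamma_N$ by
at most $\ln(N+1)$.
\end{proof}

The mantissa length is thus governed by the most expanding segment of the
orbit, which need not start at time $0$. To reach the upper Lyapunov exponent,
it must be shown that typical orbits satisfy the hypotheses of the corollary
and that $S_j$ does not become very negative, unless the orbit tends to an
attracting cycle.

\subsection{Backward Error Propagation}

This subsection uses only the continuity of $f'$ and the following assumption.

\begin{assumption}\label{ass:nonflat}
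The critical set $\Cr:=\{c\in D:f'(c)=0\}$ is finite, and its points are
\emph{non-flat}. That is, there are $C_0\geq1$, $\delta_0\in(0,1]$ and orders
$\ell_c>1$ with
\[
C_0^{-1}|y-c|^{\ell_c-1}\leq|f'(y)|\leq C_0|y-c|^{\ell_c-1}
\qquad\text{for }c\in\Cr,\ y\in B(c,\delta_0).
\]
\end{assumption}

The sets $B(c,\delta_0)$ are taken to be disjoint. Let $k\geq0$ be the number
of critical points and fix $\ell\geq2$ with $\ell\geq\ell_c$ for all $c$. A
\emph{sink} is a periodic orbit, of period $q$ say, on which $|(f^q)'|<1$. Let
$X$ be the set of points whose orbit does not converge to a sink. Basins of
sinks are open in $D$, so $X$ is compact. Also $f(X)\subseteq X$. The first
proposition is the argument of \cite{Pr93} mentioned in the introduction.

\begin{proposition}\label{prop:sink}
There are $\kappa>0$ and $\delta_1\in(0,\delta_0/5]$ such that the following
holds for all $y\in X$, $q\geq1$ and $r>0$.
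\begin{itemize}
\item[(a)] If $|(f^q)'|\leq1/2$ on $B(y,4r)$, then $|f^q(y)-y|>2r$.
\item[(b)] If $r\leq\delta_1$, $c\in\Cr$ and $y,f^q(y)\in B(c,r)$, then
$q\geq\kappa\ln(1/r)$.
\end{itemize}
\end{proposition}
\begin{proof}
If (a) failed, $f^q$ would map $B(y,4r)$ into itself with Lipschitz constant
$1/2$, and the orbit of $y$ would converge to a sink. In (b), the derivative
of $f^q$ on $B(y,4r)$ is bounded by $C_0(5r)^{\ell_c-1}L^q$, where
$L:=\max(2,\max_D|f'|)$. By (a) this bound exceeds $1/2$. Taking logarithms
gives (b) for suitable $\kappa$ and $\delta_1$.
\end{proof}

Next, a tolerance is prescribed at time $n$ and propagated backwards. The
Lipschitz bounds used for this are slightly too large, but they are piecewise
exact powers of the radius. This allows different tolerances to be compared
without accumulating errors.

Fix $\eta\in(0,1)$. Choose $\delta\in(0,\delta_1]$ with
$k\leq\eta\kappa\ln(1/\delta)$. By uniform continuity there is
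$\rho\in(0,\delta]$ such that
\begin{equation}\label{eq:dist}
e^{-\eta}|f'(y)|\leq|f'(z)|\leq e^\eta|f'(y)|
\qquad\text{for }y\in D\setminus\bigcup_{c\in\Cr}B(c,\delta),\ z\in B(y,4\rho).
\end{equation}
Let $x\in X$ and $n\geq1$. An index $j\in\{0,\dots,n-1\}$ is a \emph{visit} to
$c\in\Cr$ if $x_j\in B(c,\delta)$. By Proposition \ref{prop:sink}(b) and the
choice of $\delta$,
\begin{equation}\label{eq:visits}
\text{there are at most }k+\eta n\text{ visits in total.}
\end{equation}
With $C_1:=2\cdot5^\ell C_0$, define for $r>0$
\[
b_j(r):=\begin{cases}
C_1\max(|x_j-c|,r)^{\ell_c-1}&\text{if $j$ is a visit to $c$,}\\
e^\eta a_j&\text{if $j$ is not a visit.}
\end{cases}
\]
For $r\leq\rho$ one has $|f'|\leq b_j(r)$ on $B(x_j,4r)$. If $j$ is a visit,
then even $|f'|\leq b_j(r)/2$ there. The function $r\mapsto rb_j(r)$ is an
increasing homeomorphism of $(0,\infty)$.

\begin{definition}
For a \emph{level} $t\geq\ln(1/\rho)$ put $r_n(t):=e^{-t}$ and
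\[
r_j(t):=\max\{r\in(0,\rho]:rb_j(r)\leq r_{j+1}(t)\},\qquad j=n-1,\dots,0.
\]
At level $t$, an index $j<n$ is \emph{saturated} if $r_j(t)=\rho$. It is
\emph{$c$-critical} if $|x_j-c|\leq r_j(t)$, and \emph{critical} if it is
$c$-critical for some $c\in\Cr$.
\end{definition}

Every critical index is a visit. At an unsaturated index,
$r_jb_j(r_j)=r_{j+1}$. Each $r_j(t)$ is non-increasing in $t$, so the sets of
saturated and of $c$-critical indices can only shrink as $t$ grows.

\begin{proposition}\label{prop:radii}
The radii have the following properties.
\begin{itemize}
\item[(a)] If $i<j$ are both $c$-critical at level $t$, then $r_i(t)<r_j(t)$.
\item[(b)] If $i<j$, $r_i(t)=\rho$ and $r_j(t)\leq\rho/2$, then
$|x_i-x_j|>2\rho$.
\item[(c)] Let $t\leq t'$ and $\omega_j:=r_j(t')/r_j(t)\in(0,1]$. There is a
constant $C_2$, depending only on $f$ and $\eta$, such that
\begin{align*}
\omega_j&\leq\omega_{j+1}
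&&\text{if $j$ is neither saturated nor critical at level $t$,}\\
\omega_j^\ell&\leq\omega_{j+1}&&\text{if $j$ is not saturated at level $t$,}\\
\omega_j^\ell&\leq C_2\,\omega_{j+1}&&\text{if $j$ is saturated at level $t$.}
\end{align*}
\end{itemize}
\end{proposition}
\begin{proof}
At a fixed level, $|f'|\leq r_{j+1}/r_j$ on $B(x_j,4r_j)$. So $f$ maps this
set into $B(x_{j+1},4r_{j+1})$. By the chain rule,
$|(f^{j-i})'|\leq r_j/r_i$ on $B(x_i,4r_i)$ for $i<j$, and the bound may be
halved if $i$ is a visit. Now (b) follows from Proposition
\ref{prop:sink}(a). If $r_j\leq r_i$ held in (a), the derivative bound would
be at most $1/2$, while $|x_i-x_j|\leq r_i+r_j\leq2r_i$. This contradicts
Proposition \ref{prop:sink}(a).

For (c), note that $b_j(\omega r)\geq\omega^{\ell-1}b_j(r)$ for
$0<\omega\leq1$. Hence
\[
\omega_j^\ell\,r_j(t)\,b_j(r_j(t))\leq r_j(t')\,b_j(r_j(t'))
\leq r_{j+1}(t')=\omega_{j+1}r_{j+1}(t).
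\]
If $j$ is unsaturated, this is the second inequality. If $j$ is also not
critical, then $b_j$ is constant on $(0,r_j(t)]$, and the exponent $\ell$ may
be replaced by $1$. If $j$ is saturated, then $r_{j+1}(t)\leq\rho=r_j(t)$,
and $b_j(\rho)$ has a positive lower bound depending only on $f$ and $\eta$.
\end{proof}

The next proposition is the central step. It is essential that $h$ does not
depend on $\eta$.

\begin{proposition}\label{prop:key}
For every $\varepsilon>0$ there is an integer $h\geq0$, depending only on $f$
and $\varepsilon$, with the following property. For every $\eta\in(0,1)$
there is $n_0$ such that, for all $x\in X$ and $n\geq n_0$, no index is
saturated and at most $h$ indices are critical at level $\varepsilon n$.
\end{proposition}
\begin{proof}
Define
\[
h_0:=0,\qquad
\theta_s:=\frac{\varepsilon\,\ell^{-h_s-1}}{2(k+2)^2},\qquad
h_{s+1}:=h_s+1+\Bigl\lceil\frac1{\kappa\theta_s}\Bigr\rceil,\qquad h:=h_k.
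\]
Put $T:=\varepsilon n/(k+2)$ and let $n$ be so large that
$T\geq\ln(1/\rho)$. Suppose that the conclusion fails for $x$ and $n$. The
critical points are brought under control one at a time, in the following
sense.
\begin{itemize}
\item[$(H_s)$] There is a set $\Cr_s\subseteq\Cr$ of $s$ points such that, at
every level $t\geq(s+1)T$, at most $h_s$ indices are $c$-critical with
$c\in\Cr_s$.
\end{itemize}
The statement $(H_0)$ is trivial. It will be shown that, for large $n$,
$(H_s)$ implies $(H_{s+1})$ if $s<k$, and that $(H_k)$ is impossible.

Assume $(H_s)$ with $s\leq k$, and put $I:=[(s+1)T,(s+2)T]$. All levels in $I$
are at most $\varepsilon n$. For $t\in I$, let $j(t)$ be the largest index
which is saturated or is $c$-critical for some $c\notin\Cr_s$. Such an index
exists. Otherwise, at level $\varepsilon n$ there would be no saturated index
and at most $h_s\leq h$ critical ones. The function $j(t)$ is non-increasing.
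Up to finitely many points, $I$ is a finite union of open intervals on each of
which the sets of saturated and of critical indices are constant.

At level $t$, the indices between $j(t)+1$ and $n-1$ are unsaturated, and at
most $h_s$ of them are critical. Starting from $\omega_n=e^{-(t'-t)}$,
Proposition \ref{prop:radii}(c) therefore gives
\begin{equation}\label{eq:rate}
\frac{r_{j(t)+1}(t')}{r_{j(t)+1}(t)}\leq\exp\bigl(-(t'-t)\ell^{-h_s}\bigr)
\qquad\text{for }t\in I,\ t'\geq t.
\end{equation}

\emph{Levels at which $j(t)$ is saturated.} Let $J\subseteq I$ be the set of
these levels. Choose $\Delta>0$ with
$C_2\exp(-\Delta\ell^{-h})\leq2^{-\ell}$. Let $t,t'\in J$ with
$t'\geq t+\Delta$. By (\ref{eq:rate}) and Proposition \ref{prop:radii}(c),
$r_{j(t)}(t')\leq\rho/2$. On the other hand $r_{j(t')}(t')=\rho$. Hence
$j(t')<j(t)$, and Proposition \ref{prop:radii}(b) gives
$|x_{j(t')}-x_{j(t)}|>2\rho$. So a subset of $J$ whose points have mutual
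distance at least $\Delta$ has at most $1+|D|/(2\rho)$ elements. Taking a
maximal such subset shows
\[
|J|\leq2\Delta\bigl(1+|D|/(2\rho)\bigr).
\]
This bound is independent of $x$, $n$ and $s$. Thus $|J|\leq T/2$ if $n_0$ is
large enough. If $s=k$, then $J=I$ has length $T$, which is a contradiction.

\emph{The remaining levels.} Let $s<k$. There is $c\notin\Cr_s$ such that the
set $J_c$ of levels $t\in I$ at which $j(t)$ is unsaturated and $c$-critical
has measure at least $T/(2k)$. Put
\[
R(t):=\max\{r_j(t):j\text{ is $c$-critical at level }t\},
\]
with $R(t):=0$ if there is no such index. The function $R$ is non-increasing
and at most $\rho$. For $t\in J_c$, the index $j(t)$ is the largest
$c$-critical one. Hence $R(t)=r_{j(t)}(t)$ by Proposition
\ref{prop:radii}(a). Let $t<t'$ lie in one of the open intervals which make up
$J_c$. Then $j(t)=j(t')$, so (\ref{eq:rate}) and Proposition
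\ref{prop:radii}(c) give
\[
R(t')\leq R(t)\exp\bigl(-(t'-t)\ell^{-h_s-1}\bigr).
\]
Multiplying these estimates, and using monotonicity between the intervals,
yields
\[
R((s+2)T)\leq\rho\exp\bigl(-|J_c|\,\ell^{-h_s-1}\bigr)\leq\rho e^{-\theta_sn}.
\]
Thus every index $j$ which is $c$-critical at a level $t\geq(s+2)T$ satisfies
$|x_j-c|\leq\rho e^{-\theta_sn}$. By Proposition \ref{prop:sink}(b), two such
indices differ by at least $\kappa\theta_sn$. So there are at most
$1+1/(\kappa\theta_s)$ of them. This proves $(H_{s+1})$ with
$\Cr_{s+1}:=\Cr_s\cup\{c\}$.
\end{proof}

\begin{proposition}\label{prop:estimates}
For every $\varepsilon>0$ there are $h\geq0$, $\varepsilon'>0$ and $n_1$ such
that the following holds for all $n\geq n_1$.
\begin{itemize}
\item[(a)] Every $x\in X$ satisfies
$|(f^n)'(x)|\geq e^{-2\varepsilon n}\min(1,a_0,\dots,a_{n-1})^h$.
\item[(b)] Every compact set $F\subseteq D$ with $|F|\leq e^{-2\varepsilon n}$
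satisfies $|X\cap f^{-n}(F)|\leq e^{-\varepsilon'n}$.
\end{itemize}
\end{proposition}
\begin{proof}
Take $h$ from Proposition \ref{prop:key} and put $C_3:=2^\ell C_0C_1$. Then
choose $\eta\in(0,1)$ with $\eta(2+\ln C_3)\leq\varepsilon\ell^{-h}/2$. For
$x\in X$ and $n\geq n_0$ write $r_j:=r_j(\varepsilon n)$ and $b_j:=b_j(r_j)$.
No index is saturated, so $b_j=r_{j+1}/r_j$ for all $j<n$.

Put $B_j:=B(x_j,r_j/2)$. Then $f(B_j)\subseteq B_{j+1}$, and on $B_j$
\begin{equation}\label{eq:lowerder}
|f'|\geq\begin{cases}
e^{-2\eta}b_j&\text{if $j$ is not a visit,}\\
b_j/C_3&\text{if $j$ is a visit but not critical.}
\end{cases}
\end{equation}
The first line follows from (\ref{eq:dist}). The second holds because
$r_j<|x_j-c|$, so that every point of $B_j$ has distance at least
$|x_j-c|/2$ from $c$.

(a) At a critical index $b_j\leq C_1\leq C_3$, so $a_j\geq a_jb_j/C_3$. Also
$\prod_{j<n}b_j=r_n/r_0\geq e^{-\varepsilon n}$. Together with
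(\ref{eq:visits}) and (\ref{eq:lowerder}), this gives
\[
\prod_{j<n}a_j\geq e^{-\varepsilon n}e^{-2\eta n}C_3^{-k-\eta n}
\prod_{j\text{ critical}}a_j
\geq C_3^{-k}e^{-3\varepsilon n/2}\prod_{j\text{ critical}}a_j.
\]
There are at most $h$ critical indices, so (a) holds for large $n$.

(b) Let $F_j:=B_j\cap f^{-(n-j)}(F)$ and $\chi_j:=|F_j|/r_j\leq1$. Then
$f(F_j)\subseteq F_{j+1}$ and $\chi_n\leq e^{-\varepsilon n}$. If $j$ is not
critical, $f$ is injective on $B_j$. The two cases of (\ref{eq:lowerder}) then
give $\chi_j\leq e^{2\eta}\chi_{j+1}$ and $\chi_j\leq C_3\chi_{j+1}$,
respectively.

Let $j$ be $c$-critical, so that $b_j=C_1r_j^{\ell_c-1}$, and let
$0<\zeta\leq1$. The set $B_j\setminus B(c,\zeta r_j)$ consists of at most two
intervals, and on them $|f'|\geq\zeta^{\ell-1}b_j/(C_0C_1)$. Hence
\[
\chi_j\leq2\zeta+2C_0C_1\zeta^{1-\ell}\chi_{j+1}.
\]
Take $\zeta=\chi_{j+1}^{1/\ell}$, or let $\zeta\to0$ if $\chi_{j+1}=0$. This
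gives $\chi_j\leq C_3\chi_{j+1}^{1/\ell}$. Combining all $n$ steps,
\[
\chi_0\leq e^{2\eta n}C_3^{k+\eta n}\exp(-\varepsilon\ell^{-h}n)
\leq C_3^k\exp(-\varepsilon\ell^{-h}n/2).
\]

So each point $x$ of the compact set $Y:=X\cap f^{-n}(F)$ is the center of an
open interval, of length $r_0\leq1$, in which $Y$ has relative measure at most
$C_3^k\exp(-\varepsilon\ell^{-h}n/2)$. A minimal finite cover of $Y$ by such
intervals covers no point more than twice. Its total length is therefore at
most $2(|D|+1)$. This proves (b) for large $n$, with
$\varepsilon':=\varepsilon\ell^{-h}/3$.
\end{proof}

\begin{corollary}\label{cor:typical}
Let $f$ be a $C^1$ map satisfying Assumption \ref{ass:nonflat}.
\begin{itemize}
\item[(a)] If $x\in X$ and $(a_n)_n$ is tempered, then $\liminf_nS_n/n\geq0$.
\item[(b)] For almost every $x\in X$, both $(a_n)_n$ and $(|x_n|)_n$ are
tempered.
\end{itemize}
\end{corollary}
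\begin{proof}
In (a), $\min(1,a_0,\dots,a_{n-1})=e^{-o(n)}$. So Proposition
\ref{prop:estimates}(a) gives $\liminf_nS_n/n\geq-2\varepsilon$ for every
$\varepsilon>0$.

For (b), let $d(y)$ be the distance from $y$ to $\Cr\cup\{0\}$. The map $f$ is
piecewise strictly monotone, hence finite-to-one. So only countably many
orbits meet $\Cr\cup\{0\}$. Let $\varepsilon>0$. For large $n$, the set
$\{y\in D:d(y)\leq e^{-3\varepsilon n}\}$ has measure at most
$e^{-2\varepsilon n}$. By Proposition \ref{prop:estimates}(b) and the
Borel--Cantelli lemma, almost every $x\in X$ satisfies
$d(x_n)>e^{-3\varepsilon n}$ for all large $n$. Let $\varepsilon$ tend to $0$
along a sequence. The assertion follows, because $|y|$ and $|f'(y)|$ are
bounded on $D$, and both are at least a positive constant times
$\min(1,d(y))^{\ell-1}$.
\end{proof}

\subsection{Computational Complexity}

The first theorem closes the gap in (\ref{eq:old}). It places no restriction
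on the critical set.

\begin{theorem}\label{thm:regular}
Let Assumption \ref{ass:hoelder} hold. Suppose that $\lambda(x)$ exists and is
finite, and that $(|x_n|)_n$ is tempered, which is automatic if $0\notin D$.
Then, uniformly in $p\in\IZ$,
\[
m_{min}(x,N,p)=\ld(1+10^p)+\frac{\max(0,\lambda(x))}{\ln2}\,N+o(N).
\]
In particular, $\sigma(x,p)=\max(0,\lambda(x))/\ln2$ for every $p$, and the
upper limit defining $\sigma$ is a limit.
\end{theorem}
\begin{proof}
By hypothesis $\max_{n\leq N}|S_n-n\lambda(x)|=o(N)$. Hence
$\ln a_n=S_{n+1}-S_n=o(n)$, and
$\max_{j\leq n\leq N}(S_n-S_j)=N\max(0,\lambda(x))+o(N)$. Now apply Corollary
\ref{cor:segments}.
\end{proof}

The main theorem does not require the Lyapunov exponent to exist.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:hoelder} and \ref{ass:nonflat} hold, and suppose that
no sink contains $0$, which is automatic if $0\notin D$. Then for almost every
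$x\in D$, uniformly in $p\in\IZ$,
\begin{equation}\label{eq:main}
m_{min}(x,N,p)=\ld(1+10^p)+\max_{0\leq n\leq N}\ld|(f^n)'(x)|+o(N),
\end{equation}
and consequently
\[
\sigma(x,p)=\frac{\max(0,\lambda^*(x))}{\ln2}\qquad\text{for every }p\in\IZ.
\]
More precisely, both formulas hold for every $x$ such that $(|x_n|)_n$ is
tempered and either $x\notin X$ or $(a_n)_n$ is tempered.
\end{theorem}
\begin{proof}
Almost every $x\in X$ satisfies the last condition by Corollary
\ref{cor:typical}(b). If $x\notin X$, the orbit converges to a sink which does
not contain $0$. Then $(|x_n|)_n$ is tempered unless the orbit meets $0$, and
this happens only for countably many $x$. It remains to prove the formulas
under the last condition.

Let $x\notin X$. There are $q\geq1$ and $\theta<1$ with
$a_n\cdots a_{n+q-1}\leq\theta$ for all large $n$. Then
$\gamma_{n+q}\leq\theta\gamma_n+O(1)$, so $\Gamma_N$ is bounded. Proposition
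\ref{prop:finite} gives $m_{min}=P+o(N)$. This is (\ref{eq:main}), since
$1\leq\max_{n\leq N}|(f^n)'(x)|\leq\Gamma_N$.

Let $x\in X$. By Corollary \ref{cor:typical}(a) and $S_0=0$, one has
$\min_{j\leq N}S_j=o(N)$. Moreover
\[
\max_{n\leq N}S_n\leq\max_{j\leq n\leq N}(S_n-S_j)
\leq\max_{n\leq N}S_n-\min_{j\leq N}S_j.
\]
So (\ref{eq:main}) follows from Corollary \ref{cor:segments}. In both cases
the formula for $\sigma$ follows from
$\limsup_N\frac1N\max_{n\leq N}S_n=\max(0,\lambda^*(x))$.
\end{proof}

\begin{corollary}\label{cor:logistic}
Let $\mu\in(0,4]$, and apply the algorithm to $f_\mu$ on $[0,1]$ with bounds
$\Lb_n$ as in Assumption \ref{ass:hoelder}. For almost every $x$, the exponent
$\lambda(x)$ exists in $[-\infty,\infty)$, and
$\sigma(x,p)=\max(0,\lambda(x))/\ln2$ for every $p\in\IZ$.
\end{corollary}
\begin{proof}
The limit $\lambda(x)$ exists in $[-\infty,0)$ whenever the orbit converges to
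a sink. In the first alternative of (K), Corollary \ref{cor:typical} shows
that $\lambda(x)$ exists and equals $0$ for almost every $x\in X$. In the
second alternative, existence is part of the statement. If $\mu\geq1$, the
fixed point $0$ is not a sink, and Theorem \ref{thm:main} applies.

Let $\mu<1$ and $x\in(0,1)$. Then $|f_\mu'|\leq\mu$, so $\lambda(x)<0$. Since
$x_n=\mu^nx\prod_{j<n}(1-x_j)$, there is $c_0>0$ with
$c_0\mu^n\leq x_n\leq\mu^n$. Put $y_n:=\eb_n/\mu^n$, so that $y_0\leq u$. As
long as $y_n\leq1$, one has $\hat{x}_{n+1}\leq2\mu\hat{x}_n\leq4\mu^{n+1}$ and
hence
\[
y_{n+1}\leq(1+A\mu^{\alpha n-1})y_n+4u.
\]
The product of the factors $1+A\mu^{\alpha n-1}$ converges. So there is a
constant $C$ such that $y_n\leq Cu(n+1)$ for $n\leq N$, provided that
$Cu(N+1)\leq1$. The run is accepted as soon as $Cu(N+1)\leq c_02^{-P-1}$.
Therefore $m_{min}\leq P+\ld(N+1)+O(1)$ and $\sigma(x,p)=0$.
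\end{proof}

The exceptional set in Theorem \ref{thm:main} need not be empty. For quadratic
critical points it can be treated too. Given $x$, $N$ and $p$, define
\[
w_N:=P,\qquad
w_j:=\max\bigl(P,\ w_{j+1}+\ld a_j,\ \tfrac12w_{j+1}\bigr)\quad(j<N),\qquad
W:=\max_{j\leq N}w_j.
\]
The last entry in the maximum expresses that a passage through a quadratic
critical point can at best double the number of correct digits.

\begin{theorem}\label{thm:all}
Let $0\notin D$. Let Assumption \ref{ass:hoelder} hold with $\alpha=1$, and
Assumption \ref{ass:nonflat} with all $\ell_c=2$. Then there is a constant $C$
such that for all $x\in D$, $N\geq1$ and $p\in\IZ$,
\[
W-C\leq m_{min}(x,N,p)\leq W+2\ld N+C.
\]
\end{theorem}
\begin{proof}
Put $M_0:=\min_{y\in D}|y|>0$. There is $c_1\in(0,1/M]$ such that
$\max_{B(y,r)}|f'|\geq c_1r$ for all $y\in D$ and $0<r\leq M$. Indeed,
$B(y,r)$ has length at least $\min(r,|D|)$, so it contains a point whose
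distance from every critical point is at least a constant times $r$.

In an accepted run $\eb_j\leq2^{-P}M$, so $\Lb_j\geq\max(a_j,c_1\eb_j)$. The
numbers $y_j:=c_1\eb_j$ therefore satisfy
\[
y_j\leq2^{-P},\qquad a_jy_j\leq y_{j+1},\qquad y_j^2\leq y_{j+1}.
\]
Backward induction gives $y_j\leq2^{-w_j}$ for $j\leq N$. Since
$y_j\geq c_1M_02^{-m}$, the lower bound follows.

Conversely, put $z_j:=2^{-w_j}$ and $\zeta:=\nu2^W$. Then $a_jz_j\leq z_{j+1}$,
$z_j^2\leq z_{j+1}$ and $\nu\leq\zeta z_j$. Suppose that
$12A(N+1)^2\zeta\leq1$ and $2(N+1)\zeta\leq M_0$. Then
$\eb_j\leq2(j+1)\zeta z_j$ for $j\leq N$ by induction, because
(\ref{eq:upperrec}) gives
\[
\eb_{j+1}\leq\bigl(2(j+1)\zeta+12A(j+1)^2\zeta^2+\zeta\bigr)z_{j+1}
\leq2(j+2)\zeta z_{j+1}.
\]
Hence $\eb_j\leq M_02^{-P}$, and the run is accepted. Both conditions on
$\zeta$ hold once $m$ exceeds $W+2\ld N$ by a suitable constant.
\end{proof}

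It remains to discuss the hypotheses. Conjugate $f_4$ by a translation so that
$D=[1,2]$, and start at the critical point. Then $a_0=0$ and $a_n=4$ for
$n\geq1$. Theorem \ref{thm:all} gives $\sigma=2$, although $\lambda=-\infty$.
So finiteness is needed in Theorem \ref{thm:regular}, and ``almost every''
cannot be replaced by ``every'' in Theorem \ref{thm:main}.

Assumption \ref{ass:nonflat} cannot simply be omitted either. Take a
$C^\infty$ map of $[1,2]$ which sends a whole interval to a repelling fixed
point. On this interval $\lambda^*=-\infty$, while $\sigma>0$ by Proposition
\ref{prop:finite}. Finally, H\"older continuity of $f'$ cannot be weakened to
continuity in Theorem \ref{thm:regular}.

\begin{proposition}
There is a $C^1$ map $g$ of an interval $D\subseteq[1,3]$ containing $x=2$
such that $\lambda(x)=\ln2$, but $\sigma(x,p)\geq2$ for every $p$ and every
choice of upper bounds $\Lb_n\geq L_n$.
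\end{proposition}
\begin{proof}
Conjugate the system of Proposition \ref{prop:gap} by the translation which
moves its initial value to $2$. Call the resulting map $f$ and its critical
point $c$. The points $v_j:=x_{j^2-1}$ satisfy
$|v_j-c|=\frac12\sin(\pi\xi_j/2)<4^{-j}$, and $|v_j-c|-|v_{j+1}-c|$ is at
least a positive constant times $4^{-j}$. All other points of the orbit have
$a_n>2$, so their distance from $c$ exceeds $1/4$.

Let $\phi(y):=-y^2(4-y^2)^2/6$ for $|y|\leq2$, and $\phi(y):=0$ otherwise.
This $C^1$ function satisfies $\phi\leq0$, $\phi(0)=\phi'(0)=0$ and
$|\phi'(\pm1)|=1$. Put $\tau_j:=2^{-j^3}$ and
\[
g(y):=f(y)+\sum_{j\geq j_0}\frac{2\tau_j}{j}\,
\phi\Bigl(\frac{y-v_j}{\tau_j}\Bigr).
\]
For large $j_0$ the summands have disjoint supports, and the $j$-th support
contains no orbit point except $v_j$. The series converges in $C^1$, and
$g(D)\subseteq D$. The orbit of $x$ and the derivatives along it are the same
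for $g$ as for $f$, so $\lambda(x)=\ln2$. Moreover
$|g'(v_j\pm\tau_j)|\geq2/j-8(4^{-j}+\tau_j)\geq1/j$ for $j\geq j_0$.

Consider an accepted run for $g$ with $N$ large and $m\leq2N$, and put
$j_1:=\lceil(2N)^{1/3}\rceil$. Then $\eb_n\geq2^{-m}\geq\tau_j$ for all $n$
and all $j\geq j_1$. For $n=j^2-1$ with $j\geq j_1$, the interval
$[\hat{x}_n-\eb_n,\hat{x}_n+\eb_n]$ contains $v_j$, and hence one of the
points $v_j\pm\tau_j$. So $\Lb_n\geq1/j$. At the other indices use
$\Lb_n\geq a_n$ and (\ref{eq:nonsquare}). This gives
\[
3\geq\eb_N\geq2^{-m}\prod_{n=j_1^2}^{N-1}\Lb_n
\geq2^{-m}\,4^{N-j_1^2}\,e^{-O(\sqrt N\ln N)}.
\]
Therefore $m_{min}(x,N,p)\geq2N-O(N^{2/3})$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Two conclusions can be drawn for maps with H\"older continuous derivative,
computed with tight Lipschitz bounds on an interval not containing $0$. First,
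a finite Lyapunov exponent determines the loss of significance rate exactly,
whatever the output precision. The truncated exponent in (\ref{eq:old}) can be
strictly larger. For maps which are only $C^1$, on the other hand, the rate
can reach that larger value.

Second, for non-flat critical points and almost every initial value, the
Lyapunov exponent need not exist. By (\ref{eq:main}), all rounding errors made
during the iteration, and all nonlinear effects, cost only $o(N)$ bits beyond
the linear amplification of the very first error. No rate is claimed for this
$o(N)$ term; the bound $h$ in Proposition \ref{prop:key} grows very quickly
with the number of critical points. Whether the term is $O(\ln N)$ for almost
every orbit is left open.

\end{document}
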